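# One Random Sign per Neuron Suffices for Spiked Matrix Recovery with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spike of a Wishart or Wigner matrix lies in the range of a deep ReLU network with Gaussian weights, nonlinear least squares has a favorable landscape at nearly optimal sample size. We show that the weights need not be Gaussian, and that almost all of their randomness can be removed. The first layer may be deterministic, and each later layer may be a deterministic, well-spread matrix with random column signs. This covers binary and other symmetric sub-Gaussian weights, Hadamard layers and certain circulant layers. The weight distribution condition behind earlier landscape results is false for some of these networks. Our theorem also sharpens the Gaussian one. At depth $d$, the admissible relative noise grows from $d^{-44}$ to $d^{-3}$, and the critical points near the signal lie within a depth-independent multiple of the noise level. A subgradient method reaches this accuracy at a linear rate.

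## 1 Introduction

We consider the estimation of a vector $y_\star\in\mathbb R^n$ in two standard rank-one models.

- The **spiked Wishart model** is $Y=uy_\star^\top+\sigma Z\in\mathbb R^{N\times n}$, where $u$ and $Z$ have independent $\mathcal N(0,1)$ entries.
- The **spiked Wigner model** is $Y=y_\star y_\star^\top+\nu\mathcal H$, where $\mathcal H$ is an $n\times n$ GOE matrix with off-diagonal variance $1/n$.

The prior information is that $y_\star=G(x_\star)$ for an unknown $x_\star\in\mathbb R^k\setminus\{0\}$ and a known network
$$G=G_d,\qquad G_i(x)=\mathrm{relu}(W_iG_{i-1}(x)),\qquad G_0(x)=x.$$
Here $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $n_0=k$ and $n_d=n$. Throughout, $k,d\ge2$ and $n_i\ge k$.

Cocola, Hand and Voroninski [9] proved that for expansive Gaussian networks, least squares over the latent variable has a favorable landscape once $N$ is of order $k$, up to logarithms and powers of $d$. This contrasts with sparse PCA, where known efficient methods need a sample size quadratic in the sparsity. Later work supplied a convergent algorithm [10] and removed expansivity [8]. All three papers rely on Gaussian weights, and [8] names other weight distributions as a direction for future work.

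The obstacle is that these analyses require $W_1$ to reproduce the Gaussian angular statistics for all pairs of inputs. If $W_1$ has entries $\pm a$, then $e_1$ and $e_1+e_2/2$ activate exactly the same neurons. The requirement therefore fails at every width.

### 1.1 Problem formulation and main results

As in [9], we minimize
$$f(x)=\tfrac14\|G(x)G(x)^\top-M\|_F^2, \tag{1}$$
with $M=Y^\top Y/N-\sigma^2I_n$ in the Wishart model and $M=Y$ in the Wigner model. Put
$$K=k\sum_{i=1}^d\log\frac{en_i}{k}.$$

**Theorem 1 (Informal).** *Let the weights be deterministic and well spread, and flip the sign of the outgoing weights of each hidden neuron independently with probability $1/2$. Treat $\|y_\star\|$ and $\sigma$ as constants. Suppose that $\omega\lesssim d^{-3}$, where $\omega=\sqrt{K/N}$ in the Wishart model and $\omega=\nu\sqrt{K/n}$ in the Wigner model. With high probability:*

*A. Away from $0$, a ball of radius $O(\omega)$ about $x_\star$, and a small ball about a negative multiple of $x_\star$, the negative of every subgradient is a direction of strict descent.*

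*B. The origin is a local maximum, and $f$ is smaller on the first ball than on the second.*

*C. A subgradient method finds $x$ with $\|G(x)-y_\star\|\lesssim\omega$ in $O(d^7\log(1/\omega))$ steps.*

The table compares the precise statement with the main theorem of [9], up to constants. In it, $\bar\omega$ is the noise level relative to $\|y_\star\|^2$, and $\epsilon$ is the accuracy in the weight distribution condition. The parameter $\delta$ concerns the first layer and is $O(\epsilon)$ for Gaussian weights.

| | Theorem 2 of [9] | Theorem 2 below |
|---|---|---|
| weights | Gaussian | deterministic up to signs |
| widths | expansive | may contract |
| $\epsilon$ at most | $d^{-96}$ | $d^{-4}$, none required of layer 1 |
| $\bar\omega$ at most | $d^{-44}$ | $d^{-3}$ |
| relative radius at $x_\star$ | $d^{14}\epsilon^{1/2}+d^{10}\bar\omega$ | $\bar\omega$ |
| relative radius of the other ball | $d^{12}\epsilon^{1/4}+d^{10}\bar\omega^{1/2}$ | $\delta+d^2\epsilon^{1/2}+d^{3/2}\bar\omega^{1/2}$ |

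We do not treat biases or remove the logarithms in $K$. The power of $d$ in our width requirement is large and has not been optimized.

## 2 Related work

**Recovery with a generative prior.** Hand and Voroninski [12] introduced the Weight Distribution Condition (WDC) and the analysis of angle contraction that we use. Controlling the noise by counting linear regions comes from [13], and comparing the loss at $x$ and $-x$ comes from [13, 14]. Expansivity was reduced to a constant factor in [11], and contractive layers were first allowed, with a different algorithm, in [15].

The closest work is that of Cocola [8]. It introduces a range-restricted WDC and the complexity parameter $K$, and extends spiked matrix recovery to non-expansive Gaussian networks. Its main deterministic theorem, stated for compressed sensing, asks for accuracy $d^{-90}$ in every layer. The same condition is used in [20] to study how depth affects the stability of inversion, again for Gaussian weights. Exact asymptotics for the spiked models appear in [3]. The method of [18] allows any Lipschitz generator but assumes an oracle for projection onto its range.

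**Random signs and non-Gaussian designs.** Random column signs are a classical tool for linear embeddings [1, 2, 17, 4]. We borrow from [2] the splitting of a vector into large and flat parts, followed by Talagrand's inequality. Structured matrices followed by one nonlinearity are studied in [6, 21]. Our setting requires uniform control of the activation patterns through many layers.

Our condition on the first layer is a finite-sample relative of the lower bound on planar marginals used by Yehudai and Shamir [24] for a single neuron. Restricting attention to the doubly active rows is also their idea. The exclusion of peaky signals for discrete weights parallels [16] in phase retrieval.

## 3 Rank-one recovery under a sign-randomized network prior

Fix $L\ge1$ and $\lambda\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $L,\lambda$ and may change between occurrences. The other parameters are an integer $s$ and numbers $\tau\in(0,1)$ and $\delta\ge0$. We write $\hat x=x/\|x\|$.

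**Assumption 1.** The matrix $W_1$ is deterministic, with rows $w_j^\top/\sqrt{n_1}$, and the following hold.

(a) $\|W_1\|\le L$, and $\|G_1(x)-G_1(x')\|\ge\lambda\|x-x'\|$ for all $x,x'$.

(b) For every unit vector $u\perp x_\star$ and every interval $I\subset(0,\lambda]$,
$$\frac1{n_1}\#\{j:\langle w_j,\hat x_\star\rangle\in I,\ \lambda\le\langle w_j,u\rangle\le1/\lambda\}\ge\lambda|I|-\delta.$$

(c) Every submatrix of at most $s$ rows has norm at most $\sqrt\tau$.

Call $A\in\mathbb R^{m\times m'}$ *diffuse* if $m\ge s/\tau^2$, $\max_{j,l}|A_{jl}|\le\tau\sqrt{s/m}$, and every set $S$ of at most $s$ columns satisfies
$$\|A_S\|\le L,\qquad \sum_{j=1}^m\Big|\sum_{l\in S}\Big(A_{jl}^2-\frac1m\Big)\Big|\le\tau s. \tag{2}$$

**Assumption 2.** For $i\ge2$, $W_i=\sqrt2A_iD_i$, where $A_i$ is deterministic and diffuse. The $D_i$ are diagonal, with independent uniform $\pm1$ entries, and are independent of the noise.

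The factor $\sqrt2$ removes the powers $2^d$ that appear in [9]. Below, $\partial f$ is the Clarke subdifferential, $f'(x;w)$ is the one-sided directional derivative, and $\mathcal B(x,r)$ is a closed ball.

**Theorem 2 (Global landscape).** *Let Assumptions 1 and 2 hold with $\delta\le c$ and $s\ge C\tau^{-2}K$. Let $\epsilon\le cd^{-4}$, and suppose that one of the following holds:*

*(I) $\tau\le c\epsilon^4$, and every submatrix of each $A_i$ with at most $s$ rows and $s$ columns has norm at most $1/10$;*

*(II) $\tau\le c^d\epsilon^4$.*

*Set $\bar\omega=\omega/\|y_\star\|^2$, where*
$$\omega=(\|y_\star\|^2+\sigma^2)\big(\sqrt{K/N}+K/N\big)\ \text{ (Wishart)},\qquad\omega=\nu\sqrt{K/n}\ \text{ (Wigner)}.$$
*For a constant $C_1=C_1(L,\lambda)$, define*
$$r_+=C_1\bar\omega\|x_\star\|,\qquad r_-=C_1\big(\delta+d^2\sqrt\epsilon+d^{3/2}\sqrt{\bar\omega}\big)\|x_\star\|,\qquad\rho=\frac{\langle G(-x_\star),y_\star\rangle}{\|G(-x_\star)\|^2}.$$
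*With probability at least $1-3e^{-K}$, both $\rho$ and $\|y_\star\|/\|x_\star\|$ lie in $[c,C]$, and the following hold provided $\bar\omega\le cd^{-3}$.*

- *If $x\notin\mathcal B(x_\star,r_+)\cup\mathcal B(-\rho x_\star,r_-)\cup\{0\}$ and $v\in\partial f(x)$, then $f'(x;-v)\le-\frac12\|v\|^2<0$ and*
$$\|v\|\ge cd^{-3}\|x\|\min\big\{\|x_\star\|\|x-x_\star\|,\ \|x+\rho x_\star\|^2,\ \|x_\star\|^2\big\}. \tag{3}$$
- *If $0<\|G(x)\|\le\|y_\star\|/4$ and $v\in\partial f(x)$, then $\langle x,v\rangle<0$. All directional derivatives at $0$ vanish.*

The next statement describes the two balls.

**Proposition 1.** *In the setting and on the event of Theorem 2, let $x\in\mathcal B(x_\star,r_+)$ and $x'\in\mathcal B(-\rho x_\star,r_-)$. Then $f(x)<f(x')$ and $\|G(x)-y_\star\|\le C\bar\omega\|y_\star\|$.*

We now give networks that meet the assumptions. Let $\xi$ be a symmetric sub-Gaussian variable of variance one. In these examples, $L$, $\lambda$ and all constants depend on its sub-Gaussian norm.

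**Proposition 2.** *Let $W_1$ have i.i.d. entries distributed as $\xi/\sqrt{n_1}$. In both cases below, with probability at least $1-Ce^{-K}$, Assumptions 1 and 2 hold for some $s,\tau$ as required in Theorem 2. One may take $\delta=C\epsilon$ if $\xi$ is log-concave, and $\delta=C(\epsilon+\|\hat x_\star\|_\infty^{1/2})$ in general.*

*A. The $A_i$ are independent, with i.i.d. entries distributed as $\xi/\sqrt{n_i}$, and $\min_{i\ge1}n_i\ge C\epsilon^{-16}K\log(en_{\max}/k)$.*

*B. All widths equal $n$, the $A_i$ are arbitrary matrices with entries $\pm n^{-1/2}$ and norm at most $2$, and $n\ge\epsilon^{-16}\min\{C^dK,CK^2\}$.*

In case A, the signs do not change the law of the network. The results thus apply to ordinary i.i.d. weights, and a common width $n\ge Cd^{66}k$ suffices. Uniform or Gaussian weights work for every $x_\star$. Binary, ternary or randomly pruned weights work whenever $\|x_\star\|_\infty\le c\|x_\star\|$. Remark 1 in Appendix A shows that Assumption 1(b), the source of this restriction, cannot be dropped.

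Case B allows the same Hadamard matrix in every layer after the first, or the circulant matrix of a maximum-length sequence. At fixed depth, its width requirement is linear in $k$.

### 3.1 Proof outline and techniques

Write $W_{+,p}=\mathrm{diag}(Wp>0)W$. For nonzero $p,q$ at angle $\theta$ and a standard Gaussian vector $\gamma$, one has [12]
$$Q_{p,q}:=2\,\mathbb E\big[\mathbf 1_{\langle\gamma,p\rangle>0}\mathbf 1_{\langle\gamma,q\rangle>0}\,\gamma\gamma^\top\big]=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi M_{\hat p\leftrightarrow\hat q}. \tag{4}$$
The matrix $M_{\hat p\leftrightarrow\hat q}$ exchanges $\hat p$ and $\hat q$, vanishes on their orthogonal complement, and has norm one. A *chord* of $G_i$ is a vector $G_i(x)-G_i(x')$. Chords are closed under scalar multiplication and include the range of $G_i$.

**Definition 1 (Range-restricted WDC [8]).** Layer $i$ satisfies the R2WDC with constant $\epsilon$ if, for all nonzero $p,q$ in the range of $G_{i-1}$ and all chords $a,b$ of $G_{i-1}$,
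$$\big|\langle(W_i)_{+,p}a,(W_i)_{+,q}b\rangle-\langle a,Q_{p,q}b\rangle\big|\le\epsilon\|a\|\|b\|. \tag{5}$$

The proof has two parts. Appendix A shows that (5) is unnecessary for the first layer. If it holds for $i\ge2$, the subgradients of $f$ are close to a field built from $W_1$ and two scalars. A monotonicity inequality locates the zeros of this field without comparing $W_1$ to a Gaussian matrix. The field can jump across the kinks of the first layer, but the jumps are concave and so cannot obstruct descent.

Appendix B shows that random signs produce (5) whenever no incoming chord concentrates on $s$ coordinates. They also pass this delocalization to the outgoing chords, which permits an induction over the layers. To handle the indicators in (5), we bound them by finite differences of convex functions.

## 4 A subgradient method

Let $R(x)=G(x)^\top MG(x)/\|G(x)\|^2$, and let $c_0=c_0(L,\lambda)$ be a small constant.

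**Algorithm 1.**

1. Take any $\tilde x\ne0$, and replace it by $-\tilde x$ if that increases $R$.
2. Let $x_0$ be the positive multiple of $\tilde x$ with $\|G(x_0)\|^2=R(\tilde x)$. Set $\alpha=c_0/(dR(\tilde x))$.
3. For $t<T$, set $x_{t+1}=x_t-\alpha v_t$ with any $v_t\in\partial f(x_t)$.
4. Return the iterate $x_{\rm out}$ with the least loss.

**Proposition 3.** *In the setting and on the event of Theorem 2, for every $\tilde x\neq0$ and every $T$,*
$$\|G(x_{\rm out})-y_\star\|\le C\big(\bar\omega+e^{-cT/d^7}\big)\|y_\star\|.$$

## A The landscape under deterministic conditions

On an open cone where $G_{i-1}$ is linear, the preactivations of layer $i$ are linear forms on $\mathbb R^k$. Those that are not identically zero cut the cone into at most $(en_i/k)^k$ pieces. Hence, for any weights, $\mathbb R^k$ is covered by the closures of at most $e^K$ open polyhedral cones on which all activation patterns are constant. We call these cones *cells*.

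On a given cell, write $G_i(x)=\Lambda_ix$, so that $\Lambda_i=(W_i)_{+,G_{i-1}(x)}\Lambda_{i-1}$. Every vector $\Lambda_iu$ is a difference quotient of $G_i$, and hence a chord. The set $\partial f(x)$ is the convex hull of the *cell gradients*
$$\Lambda_d^\top\big(\|G(x)\|^2G(x)-MG(x)\big)$$
over the cells whose closures contain $x$.

**Theorem 3.** *Let $W_1$ satisfy Assumption 1(a),(b) with $\delta\le c$, and let layers $2,\dots,d$ satisfy (5) with $\epsilon\le cd^{-4}$. Let $M=y_\star y_\star^\top+H$ with $H$ symmetric. Suppose that for some $\omega\le cd^{-3}\|y_\star\|^2$ and every cell,*
$$|a^\top Hb|\le\omega\|a\|\|b\|\qquad\text{for all }a,b\in\mathrm{range}(\Lambda_d)+\mathbb Ry_\star. \tag{6}$$
*Then the conclusions of Theorem 2 and Propositions 1 and 3 hold.*

The WDC implies (5) after rescaling. So Theorem 3, with Lemma 9 below, also covers the expansive Gaussian networks of [9] when their layers are dependent.

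### A.1 Notation

By homogeneity we take $\|x_\star\|=1$. For $x\ne0$, put
$$p_i=G_i(x),\quad q_i=G_i(x_\star),\quad\theta_i=\angle(p_i,q_i),\quad t_i=\frac{\langle p_i,q_i\rangle}{\|p_i\|^2},\quad q_i^\perp=q_i-t_ip_i,$$
and $\theta=\theta_0$. For $i\ge1$ the vectors $p_i,q_i$ are nonnegative, so $\theta_i\le\pi/2$ and $t_i\ge0$. In particular, $q_i^\perp=G_i(x_\star)-G_i(t_ix)$ is a chord. Define
$$\Pi=\prod_{i=1}^{d-1}\Big(1-\frac{\theta_i}\pi\Big),\qquad\Delta=\|p_d\|^2-\|y_\star\|^2\cos^2\theta_d,\qquad b=\langle p_d,y_\star\rangle\,\Pi.$$
The function $\Psi(x)=\langle G_1(x),q_1\rangle$ is convex because $q_1\ge0$. For $g\in\partial\Psi(x)$, set
$$h(x,g)=\Delta\,W_1^\top p_1-b\,\big(g-t_1W_1^\top p_1\big).$$
Finally, let $\kappa(\cos\phi)=((\pi-\phi)\cos\phi+\sin\phi)/\pi$, so that $\kappa'(\cos\phi)=1-\phi/\pi$. Its $i$-th iterate is $\kappa_i$.

### A.2 Preliminaries

The next two lemmas are proved in Section A.5. Neither uses Assumption 1(b).

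**Lemma 1.** *For $x\ne0$ and $1\le i\le d$:*

*(a) $\|p_i\|\ge c\|x\|$, $\|\Lambda_i\|\le C$, the map $G_i$ is $C$-Lipschitz, and $\theta_i\le C\theta$.*

*(b) $|\cos\theta_i-\kappa_{i-1}(\cos\theta_1)|\le Cd\epsilon$, and $\cos\theta_d\ge3/10$.*

*(c) $\Pi\ge c(1+d\theta)^{-3}$, and $\kappa_{d-1}'\ge cd^{-3}$ on $[0,1]$.*

Thus $\|y_\star\|$ and $\rho$ lie in $[c,C]$. Moreover,
$$\rho=\big(\kappa_{d-1}(0)+O(d\epsilon)\big)\frac{\|G_1(x_\star)\|}{\|G_1(-x_\star)\|},$$
where $\kappa_{d-1}(0)$ is the number $\rho_d$ of [9].

**Lemma 2.** *Let $x\ne0$ lie in the closure of a cell, with cell gradient $v$, and let $g=\Lambda_1^\top q_1\in\partial\Psi(x)$. Then*
$$\|v-h(x,g)\|\le\mathcal E(x):=C\|x\|\big(\omega+d\epsilon|\Delta|+d\min\{\epsilon,\sqrt\epsilon\,\theta\}\big).$$
*Since $h$ is affine in $g$, every $v\in\partial f(x)$ satisfies this bound for some $g\in\partial\Psi(x)$.*

### A.3 Proof of the landscape statements

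#### A.3.1 The zeros of $h$

Let $\Gamma(\theta)=\theta(\pi-\theta)^2(1+d\theta)^{-3}$ if $\pi-\theta\ge C_2\delta$, and $\Gamma(\theta)=0$ otherwise. Here $C_2$ is a large constant.

**Lemma 3.** *For $x\ne0$ and $g\in\partial\Psi(x)$, we have $\|h(x,g)\|\ge c\|x\|(|\Delta|+\Gamma(\theta))$.*

*Proof.* Since $\langle g,x\rangle=\Psi(x)=t_1\|p_1\|^2$, we have $\langle h,x\rangle=\Delta\|p_1\|^2$. Hence $\|h\|\ge c\|x\||\Delta|$.

Now suppose $\Gamma(\theta)>0$. Put $t=\langle W_1x_\star,p_1\rangle/\|p_1\|^2$ and $w=x_\star-tx$. Then $\langle W_1w,p_1\rangle=0$, so $\langle h,w\rangle=-b\langle g,w\rangle$. The linear map $y\mapsto y-\langle W_1y,p_1\rangle x/\|p_1\|^2$ has norm at most $1+L/\lambda$ and annihilates $x$. Therefore $\|w\|\le C\sin\theta$.

Let $J$ be the set of coordinates where both $p_1$ and $q_1$ are positive. We have $g=W_1^\top Pq_1$ for a diagonal matrix $0\preceq P\preceq I$ that equals one on $J$. Also $t\le t_1$, because $W_1x_\star\le q_1$ entrywise. Consequently,
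$$\langle g,w\rangle\ge\|(q_1)_J\|^2-\frac{\langle p_1,q_1\rangle^2}{\|p_1\|^2}\ge\min_{r\in\mathbb R}\|(q_1-rp_1)_J\|^2=\min_{r\in\mathbb R}\frac1{n_1}\sum_{j\in J}\langle w_j,x_\star-r\hat x\rangle^2. \tag{7}$$
The second step uses $\langle p_1,q_1\rangle=\langle(p_1)_J,(q_1)_J\rangle$ and $\|p_1\|\ge\|(p_1)_J\|$.

Write $\hat x=\cos\theta\,x_\star+\sin\theta\,u$ with a unit vector $u\perp x_\star$. Put $a_j=\langle w_j,x_\star\rangle$, $z_j=\langle w_j,u\rangle$ and $\bar a=\lambda(\pi-\theta)/\pi$. Every row with $0<a_j\le\bar a$ and $z_j\ge\lambda$ belongs to $J$. This is clear for $\theta\le\pi/2$, and otherwise follows from $\sin\theta\ge2(\pi-\theta)/\pi$.

Fix $r$. The summand in (7) is $(\alpha a_j-\beta z_j)^2$, where $\alpha=1-r\cos\theta$ and $\beta=r\sin\theta$. From $\alpha\sin\theta+\beta\cos\theta=\sin\theta$ and $\sin\theta\le\pi\bar a/\lambda$ we get
$$\varrho:=\max\{|\alpha|\bar a,|\beta|\}\ge c\sin\theta.$$
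If $|\alpha|\bar a\ge4|\beta|/\lambda$, take $I=[\bar a/2,\bar a]$. Otherwise take $I=(0,\lambda^2\bar a/8]$. In both cases,
$$|\alpha a_j-\beta z_j|\ge\lambda^2\varrho/8\qquad\text{whenever }a_j\in I\text{ and }z_j\in[\lambda,1/\lambda].$$
By Assumption 1(b) and $\pi-\theta\ge C_2\delta$, such rows make up a fraction at least $c(\pi-\theta)$. Thus $\langle g,w\rangle\ge c(\pi-\theta)\sin^2\theta$, and so $\|h\|\ge cb(\pi-\theta)\sin\theta$. Lemma 1 and $\sin\theta\ge\theta(\pi-\theta)/\pi$ finish the proof. ∎

**Lemma 4.** *For $x\ne0$, we have $\|x-x_\star\|\le C(|\Delta|+\theta)$ and $\|x+\rho x_\star\|\le C(|\Delta|+\pi-\theta)$.*

*Proof.* By Lemma 1, the function $\varrho(\hat x)=\langle G(\hat x),y_\star\rangle/\|G(\hat x)\|^2$ is $C$-Lipschitz on the unit sphere, with values in $[c,C]$. It equals $1$ at $x_\star$ and $\rho$ at $-x_\star$. Since $\Delta=\|G(\hat x)\|^2(\|x\|^2-\varrho(\hat x)^2)$, we have $\|x-\varrho(\hat x)\hat x\|\le C|\Delta|$. Both claims follow. ∎

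#### A.3.2 Descent directions

We first choose $C_1$ large, and then take the constant $c$ in the hypotheses small. In particular, $r_\pm$ may be assumed smaller than any fixed constant.

Let $x\ne0$ lie outside both balls. Put
$$S=|\Delta|+\Gamma(\theta),\qquad E=\omega+d\min\{\epsilon,\sqrt\epsilon\,\theta\}.$$
We claim that these choices make $S$ exceed any prescribed constant multiple of $E$.

*Case $\theta\le\pi/2$.* Here $\Gamma(\theta)\ge c\min\{\theta,d^{-3}\}$. So Lemma 4 gives $S\ge c\min\{\|x-x_\star\|,d^{-3}\}$, which is at least a large multiple of $\omega$. The other term of $E$ is at most $(d^4\epsilon+d\sqrt\epsilon)\min\{\theta,d^{-3}\}$, which is at most a small multiple of $S$.

*Case $\theta>\pi/2$.* Let $D=\|x+\rho x_\star\|>r_-$. By Lemma 4, either $|\Delta|\ge cD$ or $\pi-\theta\ge cD\ge C_2\delta$. In both cases,
$$S\ge cd^{-3}\min\{D^2,1\}\ge cd^{-3}r_-^2\ge cC_1^2(d\epsilon+\omega)\ge cC_1^2E.$$

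This proves the claim. Since $d\epsilon$ is small, Lemma 3 now gives $\|h(x,g)\|\ge5\mathcal E(x)$ for all $g\in\partial\Psi(x)$. By Lemma 2, every $v\in\partial f(x)$ satisfies
$$\|v\|\ge4\mathcal E(x),\qquad\|v\|\ge c\|x\|S. \tag{8}$$
Together with the lower bounds on $S$, this proves (3).

Let $g$ correspond to $v$ as in Lemma 2, and fix a direction $w$. Some closed cell contains $x+tw$ for all small $t\ge0$. Its vectors $v',g'$ satisfy $f'(x;w)=\langle v',w\rangle$ and $\langle g',w\rangle=\Psi'(x;w)\ge\langle g,w\rangle$. Since $b>0$,
$$f'(x;w)\le\langle h(x,g),w\rangle+\mathcal E(x)\|w\|\le\langle v,w\rangle+2\mathcal E(x)\|w\|.$$
Taking $w=-v$ and using (8) gives $f'(x;-v)\le-\|v\|^2/2$.

Finally, for any $x\ne0$ and $v\in\partial f(x)$,
$$\langle v,x\rangle=\|p_d\|^2\Delta-p_d^\top Hp_d\le\|p_d\|^2\big(\|p_d\|^2-0.09\|y_\star\|^2+\omega\big).$$
This is negative when $\|p_d\|\le\|y_\star\|/4$. The directional derivatives at $0$ vanish because $f(x)-f(0)=O(\|x\|^2)$ near $0$. ∎

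**Remark 1.** Let $k=2$, let the $w_j$ take the four values $(\pm1,\pm1)$ equally often, and let $x_\star=(2,1)/\sqrt5$. Assumption 1(a),(c) holds for large $n_1$. Take the positive multiple $x$ of $(1,1)$ at which $\Delta=0$, and an adjacent cell on the side $x_2>x_1$. Then $g-t_1W_1^\top p_1$ is both parallel and orthogonal to $x$, so $h(x,g)=0$. By Lemma 2, some subgradient at $x$ has norm $O(\omega+d\epsilon)$. Thus (3) fails for small $\epsilon$ and $\omega$, and Assumption 1(b) cannot be omitted.

### A.4 Proofs of Propositions 1 and 3

For $x\ne0$,
$$4f(x)=\|M\|_F^2+\big(\|G(x)\|^2-R(x)\big)^2-R(x)^2,\qquad\big|R(x)-\|y_\star\|^2\cos^2\theta_d\big|\le\omega. \tag{9}$$
In particular, $R$ takes values in $[c,C]$.

**Lemma 5.** *There is a constant $c_*>0$ such that $R(x)-R(x')\ge cd^{-3}$ whenever $\theta(x)\le\pi/2$ and $\theta(x')\ge\pi-c_*$.*

*Proof.* Write $\hat x=\cos\theta\,x_\star+\sin\theta\,u$ and use Assumption 1(b) with $I=[\lambda/2,\lambda]$. A fraction at least $\lambda^2/4$ of the rows have both $\langle w_j,x_\star\rangle\ge\lambda/2$ and $\langle w_j,\hat x\rangle\ge\lambda/2$. Hence $\cos\theta_1(x)\ge c$.

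On the other hand, $G_1(-x_\star)\perp q_1$, so $\cos\theta_1(x')\le Cc_*$. For small $c_*$, Lemma 1(b),(c) gives $\cos\theta_d(x)-\cos\theta_d(x')\ge cd^{-3}-Cd\epsilon$. Now use $\cos\theta_d\ge3/10$, (9), and the bounds on $\epsilon$ and $\omega$. ∎

*Proof of Proposition 1.* The error bound follows from Lemma 1(a). The function $\Delta$ vanishes at $x_\star$ and is $C$-Lipschitz near it, so $|\|G(x)\|^2-R(x)|\le|\Delta|+\omega\le C\omega$. Since $r_\pm$ are small, Lemma 5 applies to $x,x'$. By (9), $f(x')-f(x)\ge cd^{-3}-C\omega^2>0$. ∎

*Proof of Proposition 3.* Let $\mathcal L=\{f\le f(x_0)\}$. By (9), $0\notin\mathcal L$, and each $x\in\mathcal L$ satisfies
$$R(x)\ge R(x_0),\qquad\frac{R(x_0)^2}{2R(x)}\le\|G(x)\|^2\le2R(x).$$
One of $\pm\tilde x$ makes an angle at most $\pi/2$ with $x_\star$. So Lemma 5 gives $\theta<\pi-c_*$ on $\mathcal L$. Therefore $c\le\|x\|\le C$ and $\|x+\rho x_\star\|\ge c>r_-$ on $\mathcal L$.

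Let $x\in\mathcal L\setminus\mathcal B(x_\star,r_+)$ and $v\in\partial f(x)$, with $g$ as in Lemma 2. Write $h(x,g)=a(x)-b(x)g$. By Lemma 1(a), the functions $a$, $b$ and $\mathcal E$ are $Cd$-Lipschitz on $\mathcal B(x,\|x\|/2)$. For $t>0$ and $g'\in\partial\Psi(x+tw)$, convexity gives $\langle g',w\rangle\ge\langle g,w\rangle$. Applying Lemma 2 along the segment and integrating, we obtain for $\|w\|\le\|x\|/2$
$$f(x+w)\le f(x)+\langle v,w\rangle+2\mathcal E(x)\|w\|+Cd\|w\|^2.$$
Since $\|v\|\le C$ and $c_0$ is small, (8) yields
$$f(x-\alpha v)\le f(x)-\alpha\|v\|^2/4. \tag{10}$$

Put $F(x)=f(x)-f(x_\star)$ and $U(x)=\|G(x)G(x)^\top-y_\star y_\star^\top\|_F$. The matrix in this norm has rank at most two, so (6) gives
$$|F-U^2/4|\le\omega U. \tag{11}$$
Hence $F\le C\omega^2$ on $\mathcal B(x_\star,r_+)$. On the rest of $\mathcal L$, (11) and (3) give $F(x)\le C\|x-x_\star\|^2\le Cd^6\|v\|^2$.

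By (10), until the iterates enter that ball, they stay in $\mathcal L$ and the positive part of $F$ contracts by a factor $1-cd^{-7}$ per step. Thus $F(x_{\rm out})\le C(\omega^2+e^{-cT/d^7})$, and (11) gives $U(x_{\rm out})\le C(\omega+e^{-cT/d^7})$. It remains to note that, for nonnegative vectors $p,q$,
$$\sqrt2\,\|pp^\top-qq^\top\|_F\ge\|p-q\|\|p+q\|\ge\|p-q\|\|q\|.\qquad∎$$

### A.5 Supplementary proofs

*Proof of Lemma 1.* (a) By (5) with $p=q$, each layer after the first changes $\|p_i\|^2$ and $\|\Lambda_iu\|^2$ by a factor in $[1-\epsilon,1+\epsilon]$. With Assumption 1(a), this gives the first three claims. Then $\|q_i\|\sin\theta_i\le\|G_i(\hat x)-q_i\|\le C\theta$.

(b) By (5), $|\cos\theta_{i+1}-\kappa(\cos\theta_i)|\le C\epsilon$. Now use that $\kappa$ is $1$-Lipschitz and maps $[0,1]$ into $[1/\pi,1]$.

(c) For any $\phi_1\in[0,\pi/2]$, define $\cos\phi_i=\kappa_{i-1}(\cos\phi_1)$ and $\ell_i=2\sin(\phi_i/2)$. Using $t\ge2\sin(t/2)$,
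$$\ell_{i+1}^2=\ell_i^2-\frac2\pi\int_0^{\phi_i}t\sin t\,dt\le\ell_i^2-\frac{2\ell_i^3}{3\pi}\le\ell_i^2\Big(1-\frac{\ell_i}{3\pi}\Big)^2.$$
It follows that $\ell_i\le\ell_1/(1+(i-1)\ell_1/(3\pi))$. Since $\phi_i\le\ell_i+C\ell_i^2$,
$$\sum_{i<d}\phi_i^2\le C,\qquad\sum_{i<d}\frac{\phi_i}\pi\le3\log(1+d\phi_1)+C. \tag{12}$$
The inequality $1-t\ge e^{-t-t^2}$ on $[0,1/2]$ now gives
$$\kappa_{d-1}'(\cos\phi_1)=\prod_{i<d}(1-\phi_i/\pi)\ge c(1+d\phi_1)^{-3}.$$
For $\phi_1=\theta_1$, part (b) implies $\theta_i\le\phi_i+C\sqrt{d\epsilon}\le\phi_i+C/d$. So (12) also holds for the $\theta_i$. Together with $\theta_1\le C\theta$, this bounds $\Pi$. ∎

*Proof of Lemma 2.* By continuity we may assume that $x$ lies in the open cell. Then
$$v=\Delta\,\Lambda_d^\top p_d-\langle p_d,y_\star\rangle\Lambda_d^\top q_d^\perp-\Lambda_d^\top Hp_d.$$
The last term has norm at most $C\omega\|x\|$. By (5), $\|\Lambda_{i+1}^\top p_{i+1}-\Lambda_i^\top p_i\|\le C\epsilon\|x\|$ for $i\ge1$. Also $\Lambda_1^\top p_1=W_1^\top p_1$ and $\Lambda_1^\top q_1^\perp=g-t_1W_1^\top p_1$. Since $\min\{\epsilon,\theta(\theta+\epsilon)\}\le2\min\{\epsilon,\sqrt\epsilon\,\theta\}$, it suffices to prove that for $1\le i<d$,
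$$\big\|\Lambda_{i+1}^\top q_{i+1}^\perp-(1-\theta_i/\pi)\Lambda_i^\top q_i^\perp\big\|\le C\min\{\epsilon,\theta(\theta+\epsilon)\}. \tag{13}$$

Test the left side against a unit vector $u$. Both terms are orthogonal to $x$. We may therefore subtract a multiple of $x$ from $u$ and assume that $z=\Lambda_iu$ satisfies $z\perp p_i$ and $\|z\|\le C$.

Write $W=W_{i+1}$, $p=p_i$, $q=q_i$ and $z^+=W_{+,p}z$. By (5), $|\langle z^+,\hat p_{i+1}\rangle|\le C\epsilon$. So for every real $t$,
$$\langle z^+,q_{i+1}^\perp\rangle=\langle z^+,q_{i+1}-tp_{i+1}\rangle+O\big(\epsilon\|q_{i+1}-tp_{i+1}\|\big). \tag{14}$$

First take $t=0$. Since $z\perp p$, we have $\langle z,Q_{p,q}q\rangle=(1-\theta_i/\pi)\langle z,q_i^\perp\rangle$. So (5) and (14) give the bound $C\epsilon$ in (13).

Next take $t=t_i$, and let $r=q_{i+1}-t_ip_{i+1}$. Entrywise comparison gives
$$\|r\|\le\|W_{+,p}q_i^\perp\|+\|W_{+,q}q_i^\perp\|\le C\theta.$$
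Let $J=\{j:(Wp)_j>0\ge(Wq)_j\}$. By (5), every chord $a$ of $G_i$ satisfies
$$\|(Wa)_J\|^2=\|W_{+,p}a\|^2-\langle W_{+,p}a,W_{+,q}a\rangle\le(\theta_i+2\epsilon)\|a\|^2.$$
Among the coordinates with $(Wp)_j>0$, the vectors $r$ and $Wq_i^\perp$ agree outside $J$. On $J$ they differ by $|(Wq)_j|\le|(Wq_i^\perp)_j|$. Therefore
$$\big|\langle z^+,r\rangle-\langle z^+,W_{+,p}q_i^\perp\rangle\big|\le\|(Wz)_J\|\|(Wq_i^\perp)_J\|\le C\theta(\theta+\epsilon).$$
Finally, $\langle z^+,W_{+,p}q_i^\perp\rangle=\langle z,q_i^\perp\rangle+O(\epsilon\theta)$ and $\theta_i|\langle z,q_i^\perp\rangle|\le C\theta^2$. Substituting in (14) gives the second bound in (13). ∎

## B Proofs for the random network and noise models

Theorem 2 and Propositions 1 and 3 follow from Theorem 3 once we verify (5), in Section B.1, and (6), in Section B.2. We use four standard facts.

**(F1)** [22] Let $F\ge0$ be convex and $\ell$-Lipschitz, and let $\chi$ be a uniform sign vector. Then $|F(\chi)-(\mathbb EF^2)^{1/2}|\le C\ell+t$ with probability at least $1-4e^{-ct^2/\ell^2}$.

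**(F2)** [23, §4.4] An $m\times m'$ matrix with independent centered sub-Gaussian entries has norm at most $C\sqrt{m+m'+t}$ with probability at least $1-2e^{-t}$.

**(F3)** [23, §4.7] The sample covariance of $N$ draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^m$ is within $C\|\Sigma\|(\sqrt{(m+t)/N}+(m+t)/N)$ of $\Sigma$ with probability at least $1-2e^{-t}$.

**(F4)** [23, §8.3, with the bounded differences inequality] For $m$ i.i.d. points in $\mathbb R^k$, with probability at least $1-2e^{-t}$, every intersection of four half-spaces has empirical frequency within $C\sqrt{(k+t)/m}$ of its probability.

### B.1 Layers with random signs

Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $z$ in absolute value. In Lemmas 6 and 7, fix a layer $i\ge2$ and condition on the earlier layers. Write $A=A_i\in\mathbb R^{m\times m'}$ and $D=D_i=\mathrm{diag}(\chi)$. Let $\mathcal C$ be the set of unit chords of $G_{i-1}$, and suppose that $\|z\|_{(s)}\le\beta\le1$ on $\mathcal C$.

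**Lemma 6.** *Let $\varphi:\mathbb R^4\to[0,\infty)$ be convex, positively homogeneous and $4$-Lipschitz. With probability at least $1-e^{-c\tau s}$, for all $z^1,\dots,z^4\in\mathcal C$,*
$$\Big|\sum_{j=1}^m\varphi\big((ADz^1)_j,\dots,(ADz^4)_j\big)^2-\mathbb E\varphi\big(\langle\gamma,z^1\rangle,\dots,\langle\gamma,z^4\rangle\big)^2\Big|\le C(\beta+\sqrt\tau), \tag{15}$$
$$\|ADz^1\|_{(s)}\le\vartheta\beta+C\sqrt\tau. \tag{16}$$
*Here $\gamma\sim\mathcal N(0,I_{m'})$, with $\vartheta=1/10$ under (I) and $\vartheta=L$ under (II).*

*Proof.* Denote the two terms in (15) by $X^2$ and $X_0^2$, with $X,X_0\ge0$. Note that $X_0\le C$. We first fix the four vectors.

*Step 1: reduction to flat vectors.* Delete the $s$ largest entries of each $z^a$. By (2), this changes $X$ and $X_0$ by at most $C\beta$. It changes the left side of (16) by at most $\vartheta\beta$. So it suffices to prove both bounds with $\beta=0$ for vectors with $\|z^a\|\le1$ and $\|z^a\|_\infty\le s^{-1/2}$.

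Every nonnegative vector with $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/s$ is a convex combination of vectors $\mathbf 1_S/s$ with $|S|\le s$. Therefore (2) gives
$$\|A\,\mathrm{diag}(z^a)\|\le\frac L{\sqrt s},\qquad\sum_j\Big|\sum_l\Big(A_{jl}^2-\frac1m\Big)z_l^az_l^b\Big|\le2\tau. \tag{17}$$

*Step 2: concentration.* Both $X$ and $\|ADz^1\|_{(s)}$ are convex functions of $\chi$. For $X$, this holds because it is the Euclidean norm of a vector of nonnegative convex functions. Both are $Cs^{-1/2}$-Lipschitz by (17). By (F1), each is within $C\sqrt\tau$ of its root mean square, except with probability $4e^{-c\tau s}$.

*Step 3: the mean of $X^2$.* Put $\zeta_l=(z_l^1,\dots,z_l^4)$. Row $j$ contributes $\mathbb E\Phi(\sum_l\chi_lb_{jl})$, where $\Phi=\varphi^2$ and $b_{jl}=A_{jl}\zeta_l$. Let $\sigma_j^2=\sum_l\|b_{jl}\|^2$ and $b_j=\max_l\|b_{jl}\|$. Then
$$b_j\le\min\{\sigma_j,2\tau/\sqrt m\},\qquad\sum_j\sigma_j^2\le4L^2.$$

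Let $\Phi_\eta$ be the convolution of $\Phi$ with $\mathcal N(0,\eta^2I_4)$. We have $|\Phi(y)-\Phi(y')|\le C(\|y\|+\|y'\|)\|y-y'\|$. Using this, and differentiating the Gaussian kernel,
$$|\Phi_\eta(y)-\Phi(y)|\le C\eta(\|y\|+\eta),\qquad\|\nabla^4\Phi_\eta(y)\|\le C\eta^{-3}(\|y\|+\eta).$$
Replace the $\chi_l$ by standard Gaussians one at a time. The first three moments agree, so by Taylor's formula, for $0<\eta\le\sigma_j$, the contribution of row $j$ changes by at most
$$C\eta\sigma_j+C\eta^{-3}\sigma_j\sum_l\|b_{jl}\|^4\le C\eta\sigma_j+C\eta^{-3}b_j^2\sigma_j^3.$$
For $\eta=\sqrt{b_j\sigma_j}$ this is $Cb_j^{1/2}\sigma_j^{3/2}$. By Hölder's inequality, the sum over $j$ is at most $C\sqrt\tau$.

After the replacement, row $j$ is Gaussian with covariance $\Sigma_j=\sum_lA_{jl}^2\zeta_l\zeta_l^\top$. Let $\Sigma=m^{-1}\sum_l\zeta_l\zeta_l^\top$. If every $\Sigma_j$ were $\Sigma$, the total would be $X_0^2$, by homogeneity. By (17), $\sum_j\|\Sigma_j-\Sigma\|\le C\tau$. Couple the Gaussians through their covariance square roots and use $\|\Sigma_j^{1/2}-\Sigma^{1/2}\|^2\le\|\Sigma_j-\Sigma\|$ [5, Theorem X.1.1]. The square roots of the two totals then differ by at most $C\sqrt\tau$. Hence $|\mathbb EX^2-X_0^2|\le C\sqrt\tau$.

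*Step 4: the mean in (16).* Let $y=ADz^1$. By (17), the coordinates with variance above $2/m$ have total variance at most $4\tau$. Each other coordinate has fourth moment at most $12/m^2$. By Cauchy–Schwarz and $m\ge s/\tau^2$,
$$\mathbb E\|y\|_{(s)}^2\le4\tau+\sqrt{12s/m}\le C\tau.$$

*Step 5: uniformity.* The set $\mathcal C$ lies in at most $e^{2K}$ subspaces of dimension at most $2k$. So it has a net, contained in $\mathcal C$, of mesh $\sqrt{\tau k/m'}$ and size at most
$$e^{2K}\big(9m'/(\tau k)\big)^k\le e^{CK/\tau}.$$
Since $s\ge C\tau^{-2}K$, a union bound covers all quadruples from the net. Splitting the columns into blocks of size at most $s$ gives $\|A\|\le L\sqrt{2m'/k}$. Passing to the nearest net points therefore changes $X$, $X_0$ and $\|ADz^1\|_{(s)}$ by at most $C\sqrt\tau$. ∎

**Lemma 7.** *Suppose $t:=(\beta+\sqrt\tau)^{1/2}\le1$. With probability at least $1-Ce^{-c\tau s}$, layer $i$ satisfies (5) with constant $Ct$.*

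*Proof.* Normalize $p,q,a,b$ in (5) and take them as $z^1,\dots,z^4$. For $y\in\mathbb R^4$, let $z(y)$ be either $y_3+y_4$ or $y_3-y_4$. For $E\subset\mathbb R^2$, let $\hat{\mathfrak m}(E)$ be the sum of $z^2\mathbf 1_{(y_1,y_2)\in E}$ over the rows, as in (15). Let $\mathfrak m(E)$ be the corresponding Gaussian expectation. By (4) and polarization, it suffices to show $|\hat{\mathfrak m}-\mathfrak m|\le Ct$ on the open positive quadrant.

Lemma 6 with $\varphi=|z|$ gives $|\hat{\mathfrak m}(\mathbb R^2)-\mathfrak m(\mathbb R^2)|\le Ct^2$. The complement of each open quadrant has the form $\{\mu\ge0\}$, where $\mu=\max\{\pm y_1,\pm y_2\}$ is convex. Pointwise,
$$z^2\mathbf 1_{\mu\ge0}\le\frac{|z|(\mu+t|z|)_+-|z|\mu_+}t\le z^2\mathbf 1_{\mu\ge-t|z|}. \tag{18}$$
The functions $|z|$, $\mu_+$ and $(\mu+t|z|)_+$ are nonnegative, convex and positively homogeneous. Expand each product by $2\varphi\psi=(\varphi+\psi)^2-\varphi^2-\psi^2$. A bounded number of applications of Lemma 6 then shows that the row sum of the middle term in (18) is within $Ct$ of its Gaussian expectation.

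The Gaussian expectations of the outer terms in (18) differ by at most $\sum_{r=1,2}\mathbb Ez^2\mathbf 1_{|y_r|\le t|z|}$. We can realize $y_r=\gamma_1$ and $|z|\le2\|\gamma\|$ with $\gamma$ standard Gaussian in the plane. In polar coordinates, this sum is then seen to be at most $Ct$.

Thus $\hat{\mathfrak m}\le\mathfrak m+Ct$ on the complement of each open quadrant, and so $\hat{\mathfrak m}\ge\mathfrak m-Ct$ on each open quadrant. The four quadrants are disjoint and carry all the mass of $\mathfrak m$. The lower bounds for three of them therefore give the upper bound for the fourth. ∎

**Lemma 8.** *Under the hypotheses of Theorem 2, with probability at least $1-e^{-K}$, layers $2,\dots,d$ satisfy (5) with constant $\epsilon$.*

*Proof.* Define $\beta_1=\sqrt\tau/\lambda$ and $\beta_i=3\sqrt2(\vartheta\beta_{i-1}+C\sqrt\tau)$, with $C$ as in (16). Then $\beta_i\le C\sqrt\tau$ under (I), and $\beta_i\le C^d\sqrt\tau$ under (II). In either case, the constant given by Lemma 7 for $\beta=\beta_i$ is at most $\epsilon$.

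We show inductively that unit chords of $G_i$ satisfy $\|z\|_{(s)}\le\beta_i$. For $i=1$, this follows from Assumption 1(a),(c), since relu is $1$-Lipschitz in each coordinate.

Suppose the claim holds for $i-1$. Then (5) and (16) hold for $W=W_i$, except with conditional probability $Ce^{-c\tau s}$. Nonzero $p,q$ in the range of $G_{i-1}$ make an angle at most $\pi/2$. Keeping only the coordinates active for both,
$$\|\mathrm{relu}(Wp)-\mathrm{relu}(Wq)\|^2\ge\langle W_{+,p}(p-q),W_{+,q}(p-q)\rangle\ge\Big(\frac12-\frac1\pi-\epsilon\Big)\|p-q\|^2\ge\frac{\|p-q\|^2}9.$$
The final bound also follows from (5) when $p$ or $q$ is zero. On the other hand, by (16),
$$\|\mathrm{relu}(Wp)-\mathrm{relu}(Wq)\|_{(s)}\le\|W(p-q)\|_{(s)}\le\beta_i\|p-q\|/3.$$
This closes the induction. The total failure probability is at most $Cde^{-c\tau s}\le e^{-K}$, since $d\le K$. ∎

### B.2 The Wigner and Wishart noise

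Condition on the network. There are at most $e^K$ subspaces in (6), each of dimension at most $k+1$. Let the columns of $V$ be an orthonormal basis of one of them.

In the Wigner model, $V^\top HV$ has the law of $\nu(X+X^\top)/\sqrt{2n}$ with $X$ a standard Gaussian matrix, so (F2) applies. In the Wishart model, $V^\top HV$ is the error of a sample covariance whose population version has norm at most $\|y_\star\|^2+\sigma^2$, so (F3) applies.

Take $t=2K$ and a union bound. With probability at least $1-2e^{-K}$, (6) holds with $C\omega$ in place of $\omega$. Together with Lemma 8 and Theorem 3, this proves Theorem 2 and Propositions 1 and 3. ∎

### B.3 Proof of Proposition 2

**Lemma 9.** *Let $W_1$ be as in Proposition 2, with $n_1\ge C(k+t)$. With probability at least $1-Ce^{-t}$, Assumption 1(a),(b) holds with*
$$\delta=C\sqrt{(k+t)/n_1}+C\|\hat x_\star\|_\infty^{1/2}.$$
*The last term may be omitted if $\xi$ is log-concave. If $s\ge k+t$ and $n_1\ge Cs/\tau^2$, the same probability bound covers Assumption 1(c).*

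*Proof.* The bound on $\|W_1\|$ is (F2). By (F2) and a union bound, any $s$ rows have squared norm at most $C(s/n_1)\log(en_1/s)\le\tau$. This is (c).

Let $w$ be distributed as $w_j$. By Paley–Zygmund, $\mathbb P(|\langle w,u\rangle|\ge1/2)\ge p_0$ for all unit vectors $u$ and some constant $p_0>0$. By symmetry, intersecting this event with $\{\langle w,x+x'\rangle\ge0\}$ leaves probability at least $p_0/2$. By (F4), uniformly in $u,x,x'$, a fraction at least $p_0/4$ of the rows lie in the intersection. Take $u$ parallel to $x-x'$ and use $|a_+-b_+|\ge\frac12|a-b|\mathbf 1_{a+b\ge0}$. This gives (a) for small $\lambda$.

For (b), put $x=\hat x_\star$, $a=\langle w,x\rangle$ and $z=\langle w,u\rangle$ with $u\perp x$. By (F4), it suffices to prove that, for a small constant $\lambda$,
$$\mathbb P(a\in I,\ \lambda\le z\le1/\lambda)\ge\lambda|I|-C\|x\|_\infty^{1/2}. \tag{19}$$
If $\xi$ is log-concave, then $(a,z)$ is isotropic and log-concave. Its density is bounded below by an absolute constant on the disc of radius $1/9$ [19, Theorem 5.14]. This gives (19) with no error term.

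In general, fix a smooth $\psi$ with $\mathbf 1_{[2\lambda,1/(2\lambda)]}\le\psi\le\mathbf 1_{[\lambda,1/\lambda]}$. Symmetry and Chebyshev's inequality give $\mathbb E\psi(z)\ge p_0/2-4\lambda^2\ge p_0/4$. For $\eta\in(0,1]$, choose a $1/\eta$-Lipschitz function $0\le\phi\le\mathbf 1_I$ whose standard Gaussian mean $\bar\phi$ is at least $(|I|-2\eta)/5$.

The Stein equation $F'(a)-aF(a)=\phi(a)-\bar\phi$ has a solution with $|F|,|F'|\le C$ and $|F''|\le2/\eta$ [7, Lemma 2.4]. So the gradient of $F(a)\psi(z)$ is $C/\eta$-Lipschitz. Taylor expansion in the $l$-th coordinate $\xi_l$ of $w$ gives
$$\mathbb E[\xi_lF(a)\psi(z)]=x_l\,\mathbb E[F'(a)\psi(z)]+u_l\,\mathbb E[F(a)\psi'(z)]+O\big((x_l^2+u_l^2)/\eta\big).$$
Multiply by $x_l$ and sum over $l$. The middle terms cancel because $u\perp x$. Hence
$$\big|\mathbb E[\phi(a)\psi(z)]-\bar\phi\,\mathbb E\psi(z)\big|\le C\|x\|_\infty/\eta.$$
Taking $\eta=\|x\|_\infty^{1/2}$ and $\lambda\le p_0/20$ proves (19). ∎

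*Proof of Proposition 2.* Take $s=\lceil C\tau^{-2}K\rceil$, with $\tau=c\epsilon^4$ for (I) and $\tau=c^d\epsilon^4$ for (II). In each case below, the width hypothesis gives $n_i\ge Cs/\tau^2$. So Lemma 9 with $t=K$ handles $W_1$.

*Case A.* We verify (I). Let $A=(\xi_{jl}/\sqrt m)$ be one of the $A_i$, and put $\ell=s\log(en_{\max}/k)$, so that $m\ge C\tau^{-2}\ell$. There are at most $e^\ell$ sets of at most $s$ columns, and likewise for rows. By (F2), except with probability $Ce^{-\ell}$, every $A_S$ has norm at most $L$, and every submatrix in (I) has norm at most $C\sqrt{\ell/m}\le1/10$.

The matrix has at most $e^K$ entries. So, except with probability $2e^{-2K}$, we have $\max\xi_{jl}^2\le CK\le\tau^2s$.

For fixed $S$, the variables $X_j=\sum_{l\in S}(\xi_{jl}^2-1)$ are independent. Bernstein's inequality gives $\mathbb E\exp(|X_j|/(C\sqrt s))\le2$. Hence
$$\mathbb P\Big(\sum_j|X_j|>\tau sm\Big)\le2^me^{-m\tau\sqrt s/C}\le e^{-m}.$$
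A union bound over $S$ gives the second condition in (2). Summing over the layers, the failure probability is at most $Cde^{-2K}\le Ce^{-K}$.

*Case B.* The first condition in (2) holds for $L\ge2$, and the sum in the second is zero. The entry bound holds because $\tau^2s\ge1$. If $n\ge C^d\epsilon^{-16}K$, use (II). If $n\ge C\epsilon^{-16}K^2$, use (I), noting that each submatrix there has norm at most $s/\sqrt n\le1/10$. ∎
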